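\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\begin{document}
\title{Qubit Throughput with Large Buffers under Weak Decoherence: When Variability in Generation Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter calls qubits from a source. Each call is answered after an independent random delay, and each qubit decoheres at rate $\kappa$ until it has been sent. We study the smallest fraction $L^*$ of the ideal throughput that a causal calling policy must lose as $\kappa\to0$. Calls may overlap, service is first come first served, nothing can be cancelled or discarded, and service times and delays have finite moments.

When the service distribution behaves like a power of $t$ near zero, we bound $L^*$ on both sides by one explicit recursion. The result covers every delay distribution that is at most a power of $t$ near zero, and buffers of size at least $(\log(1/\kappa))^\beta$ with $\beta>1$. It gives the exact leading constant for the standard delay families. With exponential service of unit mean and an unlimited buffer, a constant delay gives $L^*\sim\kappa\log(1/\kappa)/\log\log(1/\kappa)$, whereas an exponential delay gives only $L^*\sim\kappa\log\log(1/\kappa)/\log(3/2)$. For unlimited buffers in this class, we determine exactly when the no-lag policy is asymptotically optimal. When service times and delays are bounded away from zero, the delay tail is not extremely thin and the buffer is unlimited, $L^*$ is asymptotic to an explicit multiple of $\kappa\log^*(1/\kappa)$.
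\end{abstract}
\begin{IEEEkeywords}
Quantum Communication; Qubit Decoherence; Admission Control; Random Generation Delay
\end{IEEEkeywords}

\section{Introduction}
A quantum transmitter needs a reserve of qubits, because a qubit cannot be produced at the moment it is wanted. The reserve keeps the transmitter busy, but the stored qubits decohere. Better memories make a larger reserve affordable. How much throughput is still lost, and how generation should be timed to lose the least, are basic questions for the design of such links.

For Poisson arrivals, the capacity of an erasure queue-channel was found in \cite{mandayam}. The formula there shows that the best Poisson rate loses a fraction of order $\sqrt\kappa$ at decoherence rate $\kappa$. Priyanka, Chatterjee and Kalyani \cite{source} let the transmitter decide when to call each qubit, with a random delay between call and arrival. For a buffer of size two, they gave sufficient conditions for the best deterministic lag to be zero, so that a qubit is called as soon as there is room for it. They left more general buffers for future work.

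We take up that problem, allowing all causal policies and several outstanding calls. A new option then appears. When the reserve runs low, the transmitter can place many calls at once and be rescued by the fastest. All the other qubits arrive too, and they decohere in the resulting queue. We find the best balance between these effects as $\kappa\to0$. It is set by the \emph{shortest} service times and delays. The mean and variance of the delay do not appear in the leading term.

The closest earlier work is in inventory theory, where the no-lag policy is called base stock. With constant lead times, base stock is asymptotically optimal as the shortage penalty grows \cite{huh}, and the growth of the optimal cost was studied in \cite{bu}. With independent random lead times it need not be optimal \cite{robinson,wang}. Stolyar and Wang \cite{stolyar} proved that, for exponential lead times, it can be beaten by an unbounded factor as the demand rate grows. Our limit keeps the traffic fixed and corresponds to a growing penalty. We know of no earlier determination of the optimal cost in this limit when orders can overtake one another.

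The idea of spending rapidly growing resources on increasingly rare events is borrowed. It yields towers of exponentials in feedback coding \cite{gallager} and $\log^*$ running times in parallel load balancing \cite{lenzen}. Here the resource is the number of calls, and we prove converses against all causal policies.

\subsection{Main Contributions}
Our first result, Theorem~\ref{thm:main}, bounds the optimal loss from above and below by the number of steps of a scalar recursion. It assumes a power-law onset of the service distribution, an at most power-law onset of the delay distribution, and a buffer somewhat larger than $\log(1/\kappa)$. For the usual delay families the two bounds agree to first order. With an unlimited buffer, replacing a constant delay by an exponential one shrinks the necessary reserve from nearly logarithmic to doubly logarithmic in $1/\kappa$.

Next, under the same distributional assumptions and with an unlimited buffer, we answer the weak-decoherence form of the question in \cite{source}. The no-lag policy is asymptotically optimal if and only if, for every $c>0$, $\PR(D\le t)\le\exp(-t^{-c})$ for all small $t$, where $D$ is the delay. Exponential, gamma, lognormal and inverse Gaussian delays all fail this test.

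Lastly, Theorem~\ref{thm:star} treats service times with a positive minimum. With an unlimited buffer, a reserve of order at most $\log^*(1/\kappa)$ suffices, and we find the coefficient under a mild lower bound on the delay tail.

\subsection{Organization}
Section II sets up the model. Section III states the theorems and proves the main one. Section IV evaluates it for standard distributions, and Section V concludes. The remaining proofs are in the appendices.

\section{System Model}
One non-idling server transmits qubits in their order of arrival, starting from an empty system. Service times $\{S_n\}$ are i.i.d.\ with distribution function $F_S$. Each call produces one qubit after a delay. The delays are i.i.d.\ copies of $D$, with distribution function $F_D$, and are independent of the service times. Throughout, $S$ and $D$ are positive with all moments finite, and time is scaled so that $\EX[S]=1$.

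A call occupies one of $K\le\infty$ buffer slots until its qubit departs. Calls cannot be withdrawn and qubits cannot be discarded. A policy may use independent randomization and all past calls, arrivals and departures, including which call produced each arrival. It does not know the length of a service or delay still in progress. It makes finitely many calls in any bounded interval. The setting of \cite{source} has $K=2$ and one outstanding call at a time.

A qubit with sojourn time $T$ earns $f(\kappa T)$. Here $f:[0,\infty)\to[0,1]$ is non-increasing, $1-f(x)\le x$, and $(1-f(x))/x\to1$ as $x\downarrow0$. This includes $e^{-x}$ and $(1+x/p)^{-p}$, the two shapes considered in \cite{source}. With $N(t)$ the number of departures by time $t$, the reward and the loss of a policy are
\[
G=\limsup_{t\to\infty}\frac1t\,\EX\sum_{n=1}^{N(t)}f(\kappa T_n),\qquad L=1-G .
\]
Let $L^*$ be the infimum of $L$ over all policies. The \emph{no-lag policy} with window $k\le K$ makes $k$ calls at time zero and one at every departure. Let $L_{\rm NL}$ be the infimum of its loss over $k$.

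\subsubsection*{Application in Quantum Communication}
If a qubit is erased with probability $1-f(\kappa T)$, then $G$ is the rate of intact qubits. Overlapping calls describe a bank of sources working in parallel. Small $\kappa$ means that the coherence time spans many transmissions.

\subsubsection*{Application in Inventory Systems}
With exponential service, departures are sales to a Poisson stream of customers, and idle time is lost demand. To first order, $\kappa$ is the ratio of the holding cost to the penalty for a lost sale.

\subsubsection*{Notation}
Put $U=\log(1/\kappa)$. Qubit $n$ enters service at $\sigma_n$ and departs at $d_n$, with $d_0=0$. Let $Q(t)$ be the right-continuous number of qubits present, excluding outstanding calls, and let $Q_n=Q(\sigma_n)$. Let $J(t)$ be the number of service starts and $I(t)$ the idle time in $[0,t]$. Fix $H\ge1$ with $F_D(H)\ge3/4$. A sum $\Sigma_k$ of $k$ service times satisfies
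\begin{equation}\label{eq:chernoff}
\PR(\Sigma_k\le k/2)\le e^{-ck}.
\end{equation}
Since $J(t)$ is bounded by a renewal count, $\EX(J(t)-(1+\epsilon)t)^+=o(t)$ for every $\epsilon>0$.

Positive constants $c,C$ may depend on the distributions, on $f$ and on fixed auxiliary parameters. They never depend on $\kappa$, $K$ or the policy. We always take $\kappa$ small, and the horizon $t$ tends to infinity first.

\section{Analytical Approach}
\subsection{Optimal loss for general delay distribution and general buffer size}
We first consider service times that can be arbitrarily short, under the following assumptions.
\begin{itemize}
\item[(A1)] $F_S(t)=t^{s+o(1)}$ as $t\downarrow0$, for some $s\in(0,\infty)$.
\item[(A2)] $F_D(t)\le t^\alpha$ for some $\alpha>0$ and all small $t$.
\end{itemize}
Exponential service has $s=1$. Assumption (A2) includes constant delays and all delays with a bounded density. For $v\ge0$ define
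\[
\tau(v)=\min\bigl(1,\ \inf\{t:F_D(t)\ge e^{-v}\}\bigr),\qquad \ell(v)=\log\frac1{\tau(v)} .
\]
Thus $\tau(v)$ is roughly the shortest of $e^v$ delays. We have
\begin{equation}\label{eq:quantile}
\PR(D<\tau(v))\le e^{-v},\qquad F_D(H\tau(v))\ge\tfrac34e^{-v},\qquad \ell(v)\le C(1+v),
\end{equation}
where the last inequality uses (A2). Let $V=\log(K/U)$. For $\gamma>0$ define
\begin{equation}\label{eq:rec}
u_1=0,\qquad u_{i+1}=u_i+s\Bigl[\ell\bigl(\gamma\min(u_i/2,V)\bigr)+\log i\Bigr],\qquad b_\gamma=\min\{i:u_i\ge U\}.
\end{equation}

The recursion has a simple reading. A batch of $m$ calls causes about $m^2$ units of waiting, so an event of probability $e^{-u}$ can be answered with about $e^{u/2}$ calls. The reserve then keeps falling only if the next services end before the fastest of these calls is answered. This is rarer still, and permits a larger batch. After about $b_1$ steps the probability has fallen to $\kappa$.

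\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $U^\beta\le K\le\infty$ for a fixed $\beta>1$. For all fixed $0<\gamma_-<1<\gamma_+$, as $\kappa\to0$,
\[
(1-o(1))\,\kappa\,b_{\gamma_+}\ \le\ L^*\ \le\ (1+o(1))\,\kappa\,b_{\gamma_-}.
\]
\end{theorem}

The proof uses three lemmas, which are proved after it. For a horizon $t$ and random variables $X_n$ attached to the qubits, write
\[
\mu[X_n]=\frac1t\,\EX\sum_{n\le J(t)}X_n ,
\]
and write $\mu(A_n)$ when $X_n$ is the indicator of an event $A_n$. The first two lemmas need neither (A1) nor (A2).

\begin{lemma}\label{lem:budget}
Fix $\delta\in(0,1/2)$. There are $c,C$ such that the following holds with $M=\lfloor c/\kappa\rfloor$. If a policy has $L\le\kappa B$ with $1\le B\le U$, there are arbitrarily large horizons $t$ for which:
\begin{enumerate}
\item[(a)] $|\mu[1]-1|\le2\kappa B$ and $\EX I(t)/t+(1-\delta)\kappa\,\mu[\min(Q_n,M)]\le L+\kappa$.
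\item[(b)] For $h\ge1$ and $Ch\le m\le\kappa^{-1/2}$, the event that $[\sigma_n,\sigma_n+h]$ contains at least $m$ calls, or $(\sigma_n,\sigma_n+h]$ at least $m$ arrivals, has $\mu$-measure at most $CB(h+\log m)/m^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cost}
Suppose a policy serves infinitely many qubits and calls only when $Q(t)<b$. Let $R_l$ be the number of calls in $[d_l,d_{l+1})$, and suppose $\limsup_N N^{-1}\sum_{l<N}\EX R_l^2\le A$. Then
\[
L\le\limsup_{t\to\infty}\frac{\EX I(t)}t+\kappa\bigl(b+C(1+A)\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:run}
Under the assumptions of Theorem~\ref{thm:main}, fix $0<\gamma<\gamma'<1$ and $\delta\in(0,1)$. For $i>U$, continue \eqref{eq:rec} with $\log U$ in place of $\log i$. Put $v_l=\min(u_l/2,V)$ and $m_l=\lceil e^{\gamma'v_l}\rceil$. Then, for all $i\ge0$,
\[
\pi_i:=e^i\,\EX\exp\Bigl(-\frac12\sum_{l=1}^i m_lF_D(S_l+\dots+S_i)\Bigr)\le Ce^{-(1-\delta)u_{i+1}} .
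\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The increments of $u_i$ are non-decreasing and at least $s\log i$. By \eqref{eq:quantile}, $u_{i+1}\le C(1+u_i)$. Hence
\begin{equation}\label{eq:range}
c\log U\le b_\gamma\le CU/\log U .
\end{equation}
Also, $b_\gamma$ is non-increasing in $\gamma$.

\emph{Step 1: the policy.} Let $\gamma=\gamma_-$, choose $\gamma'\in(\gamma,1)$, and let $0<\delta<\min(1-\gamma',1/2)$. Take $m_i$ from Lemma~\ref{lem:run} and put $b=\lceil(1+2\delta)b_\gamma\rceil+1$. Convexity of $u_i$ gives $(1-\delta)u_b\ge U$.

Regard time zero as a departure, and call a departure \emph{low} if it leaves fewer than $b$ qubits. Consecutive low departures form a \emph{run}. At the $i$th departure of a run the policy makes $m_i$ calls, and it makes no others. If these calls do not fit, it fills the buffer and ends the run; we say that this departure is \emph{blocked}. At least one call always fits.

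A run is \emph{irregular} if it starts at time zero or directly after a blocked departure. Every other run is \emph{regular} and starts with exactly $b-1$ qubits.

If a regular run has an $(i+1)$th departure, at most $i$ qubits arrive between its first and $(i+1)$th departures. Number the services in this interval $S_1,\dots,S_i$. A call in the $l$th batch arrives in the interval if its delay is at most $S_l+\dots+S_i$. If $X$ counts such calls, then $\PR(X\le i)\le e^i\EX e^{-X}\le\pi_i$. So, given the past at its start, a regular run has an $(i+1)$th departure with probability at most $\pi_i$. For an irregular run at most $i+b$ qubits arrive, and the bound is $e^b\pi_i\le\pi_i/\kappa$.

\emph{Step 2: the upper bound.} We first show that each departure is blocked with probability at most $\kappa^3$. Let $K<\infty$, $\bar m=\lceil(K/U)^{\gamma'}\rceil$ and $k_0=\lfloor K/(4\bar m)\rfloor$, so that $k_0/U\to\infty$. If departure $n$ is blocked, more than $K/2$ calls are outstanding or requested. More than $K/4$ of them come from departures $n-k$ with $k\ge k_0$.

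By \eqref{eq:chernoff}, outside an event of probability $Ce^{-ck_0}$ we have $d_n-d_{n-k}\ge k/2$ for all these $k$. Attach $\bar m$ potential delays to each departure $n-k$ and count those exceeding $k/2$. The count is a sum of independent indicators with mean at most $2\bar m\EX D=o(K)$. It exceeds $K/4$ with probability at most $e^{-K/8}$. This proves the claim.

The first $N$ departures therefore start at most $N$ regular runs and, in expectation, at most $1+N\kappa^3$ irregular ones. By Lemma~\ref{lem:run},
\[
\sum_i m_i^2\pi_{i-1}\le C\sum_i e^{-(1-\delta-\gamma')u_i}\le C .
\]
So Lemma~\ref{lem:cost} applies with $A\le C$.

Each idle period starts with a fresh call, so its conditional mean length is at most $\EX D$. A regular run cannot empty the queue before its $b$th departure. Its expected idle time is thus at most $\EX D\sum_{i\ge b}\pi_{i-1}\le C\kappa$. That of an irregular run is at most $C/\kappa$. Hence $\limsup_t\EX I(t)/t\le C\kappa$, and $L\le\kappa(b+C)$. Since $\delta$ is arbitrary and $b_\gamma\to\infty$, the upper bound follows.

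\emph{Step 3: a cascade of short services.} Fix a small $\delta>0$. By monotonicity of $b_\gamma$, it suffices to work with $\gamma=\min(\gamma_+,1+\delta/2)$. Put $\eta=(\gamma-1)/2$, $b=b_\gamma$ and $j=\lfloor(1-\delta)b\rfloor$. Consider any policy with $L\le\kappa b$, since otherwise there is nothing to prove. Apply Lemma~\ref{lem:budget} with $B=b$. Convexity and $u_{b-1}<U$ give
\begin{equation}\label{eq:room}
u_j\le(1-\delta/2)U,\qquad \max_{i<j}(u_{i+1}-u_i)=o(U).
\end{equation}
Let $i_0$ be the first index with $u_{i_0}\ge3\eta^{-1}\log U$. Then $i_0\to\infty$ and $i_0=O(\log U/\log\log U)$, which is $o(b)$ by \eqref{eq:range}. For $i_0\le i<j$ put
\[
\tau_i=\tau\bigl(\gamma\min(u_i/2,V)\bigr),\qquad \epsilon_i=\frac{\tau_i}{i\log^2i}.
\]
The $\tau_i$ are non-increasing. Using (A1) and \eqref{eq:room}, we obtain, uniformly in $i$,
\begin{equation}\label{eq:eps}
2\sum_{i\le l<j}\epsilon_l<\tau_i,\qquad F_S(\epsilon_i)\ge8e^{-(1+\eta)(u_{i+1}-u_i)},\qquad \epsilon_i=e^{-o(U)} .
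\end{equation}

Let $Y_n$ be $Q_n$ plus the number of calls made before $\sigma_n$ that arrive in $(\sigma_n,\sigma_n+1]$. We will show that
\begin{equation}\label{eq:goal}
\mu(Y_n<j-i_0)<\delta .
\end{equation}
For each $n$ define stages $i=i_0,\dots,j$. Stage $i$ concerns qubit $n+i-i_0$ and begins at time $\theta_i$. Here $\theta_{i_0}=\sigma_n$, and $\theta_{i+1}$ is the departure time of the qubit of stage $i$. Say that $n$ is \emph{alive} at stage $i_0$ if $Y_n<j-i_0$. It remains alive at stage $i+1$ if
\begin{enumerate}
\item[(i)] the qubit of stage $i$ enters service before $\theta_i+\epsilon_i$;
\item[(ii)] its service time is at most $\epsilon_i$;
\item[(iii)] every call made in $[\theta_i,\theta_{i+1})$ has delay at least $\tau_i$.
\end{enumerate}
Let $p_i$ be the $\mu$-measure of being alive at stage $i$. If $n$ were alive at stage $j$, then \eqref{eq:eps} would give $\theta_j<\sigma_n+1$, and no call made from $\sigma_n$ on would have arrived by $\theta_j$. Yet $j-i_0>Y_n$ qubits would have been served. Therefore $p_j=0$.

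\emph{Step 4: the lower bound.} Suppose \eqref{eq:goal} fails. Then $p_{i_0}\ge e^{-(1+\eta)u_{i_0}}$. We propagate this bound to reach a contradiction.

If (i) fails, an idle period of length at least $\epsilon_i$ begins at $\theta_i$. For fixed $i$, different $n$ give different idle periods. By Lemma~\ref{lem:budget}(a) and \eqref{eq:eps}, the measure $r_i$ of being alive at stage $i$ and violating (i) satisfies
\[
r_i\le3\kappa U/\epsilon_i=e^{-U+o(U)} .
\]
By \eqref{eq:room}, this is exponentially smaller than $e^{-(1+\eta)u_j}\ge e^{-(1-\delta/4)U}$.

Suppose first that $u_i/2\le V$ and $p_i\ge e^{-(1+\eta)u_i}$. Let $m=\lfloor e^{\gamma u_i/2}/2\rfloor$, which is at most $\kappa^{-1/2}$. The first $m$ delays not used before $\theta_i$ are independent of being alive. By \eqref{eq:quantile}, they are all at least $\tau_i$ with probability at least $1/2$.

Consider the system in which the service time of stage $i$ is replaced by $\infty$. Let $E_i$ be the event that $n$ is alive, (i) holds, and this system makes more than $m$ calls from $\theta_i$ until $\epsilon_i$ after the service starts. The event $E_i$ does not depend on the true service time, and the two systems agree until the true service ends. When the true service time exceeds $\epsilon_i$, which has probability at least $1/2$, these calls really are made, within $[\sigma_n,\sigma_n+1]$. Lemma~\ref{lem:budget}(b) gives
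\[
\mu(E_i)\le CU^2e^{-\gamma u_i}\le\tfrac14e^{-(1+\eta)u_i},
\]
because $\eta u_i\ge3\log U$.

Now suppose that $n$ is alive, the $m$ delays are all at least $\tau_i$, and $E_i$ does not occur. These events are independent of the service time of stage $i$. On them, (i) and (ii) imply (iii). Hence
\[
p_{i+1}\ge F_S(\epsilon_i)\bigl(p_i/2-\mu(E_i)\bigr)-r_i\ge2e^{-(1+\eta)u_{i+1}}-r_i\ge e^{-(1+\eta)u_{i+1}} .
\]

It remains to treat the stages with $u_i/2>V$, if there are any. They all have $\tau_i=\tau(\gamma V)$, and at most $K+j\le2K$ calls are made during them. At the first such stage, add the requirement that the next $2K$ unused delays are all at least $\tau(\gamma V)$. This multiplies the measure by at least
\[
(1-e^{-\gamma V})^{2K}\ge\exp\bigl(-4U(U/K)^{\gamma-1}\bigr)=e^{-o(U)} .
\]
Condition (iii) is then automatic. The restricted measures satisfy $p_{i+1}\ge F_S(\epsilon_i)p_i-r_i$, and the induction continues with this one extra factor.

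In all cases $p_j>0$, a contradiction. This proves \eqref{eq:goal}. Lemma~\ref{lem:budget}(b) also gives $\mu(Y_n-Q_n\ge\delta b)\le C(\log b)/b=o(1)$. Thus $\mu(Q_n\ge(1-3\delta)b)\ge1-\delta-o(1)$, and Lemma~\ref{lem:budget}(a) yields
\[
L\ge\bigl((1-\delta)^2(1-3\delta)-o(1)\bigr)\kappa b ,
\]
uniformly over policies. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
(a) Choose $x_0>0$ with $1-f(x)\ge(1-\delta/2)\min(x,x_0)$, and $A$ with $\EX\min(S,A)\ge1-\delta/2$. Let $c=x_0/A$ and $q_n=\min(Q_n,M)$, with $q_n=0$ if qubit $n$ is never served.

The sojourn time $T_i$ is at least the sum of $\min(S_n,A)$ over those $n\in(i-M,i]$ for which qubit $i$ is present at $\sigma_n$. This sum is at most $x_0/\kappa$. Summing over $i$ gives
\[
\sum_{i\le J(t)}\bigl(1-f(\kappa T_i)\bigr)\ge(1-\delta/2)\kappa\Bigl(\sum_{n\le J(t)}q_n\min(S_n,A)-AM^2\Bigr).
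\]
Since $S_n$ is independent of $(\sigma_n,q_n)$, the right side has expectation at least $(1-\delta)\kappa t\mu[q_n]-o(t)$. Wald's identity gives
\[
\EX J(t)=\EX\sum_{n\le J(t)}S_n\le t-\EX I(t)+O(\sqrt t),
\]
because the last service has mean at most $(\EX S^2\,\EX J(t))^{1/2}$. Now take $t$ along a sequence attaining the upper limit that defines $G$. This proves the second claim in (a). The first follows from $G-o(1)\le\mu[1]\le1+o(1)$ as $t\to\infty$.

(b) By (a), $\mu[q_n]\le4B$. We have $q_{n+1}\ge q_n-1$. So, for an integer $y\ge1$, the negative part of $q_{n+y}^2-q_n^2$ is at most $2yq_n$. These differences sum to at most $yM^2$ over $n\le J(t)$. For large $t$ it follows that
\begin{equation}\label{eq:square}
\mu\bigl[((q_{n+y}-q_n)^+)^2\bigr]\le\mu\bigl[(q_{n+y}^2-q_n^2)^+\bigr]\le CyB .
\end{equation}

Take $y=\lceil2(h+H)+C_1\log m\rceil$. For $C_1$ large, \eqref{eq:chernoff} shows that $\sigma_{n+y}\ge\sigma_n+h+H$, except with conditional probability $m^{-2}$. The condition $m\ge Ch$ ensures $y\le m/4$. Except with conditional probability $e^{-m/8}$, at least half of the first $m$ delays not used before $\sigma_n$ are at most $H$.

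Outside these exceptions, the event in (b) forces at least $m/2$ arrivals in $(\sigma_n,\sigma_{n+y}]$. Then either $Q_n>M/2$ or $q_{n+y}-q_n\ge m/4$. The first alternative has measure at most $CB/M\le CB/m^2$. By \eqref{eq:square}, the second has measure at most $CyB/m^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $O_l$ be the number of calls made before $d_l$ and still outstanding at $d_l$. Put $P_l=Q(d_l)+O_l$, so that $P_{l+1}=P_l+R_l-1$. If $R_l>0$, then $Q(d_l)<b$, and so $P_{l+1}<b+O_l+R_l$. When $R_l=0$, $P$ falls by one. Hence
\[
\sum_{l<N}(P_l-b)^+\le\sum_{l<N}(O_l+R_l)^2 .
\]
A call made in $[d_l,d_{l+1})$ and outstanding at $d_n$ has delay greater than $S_{l+2}+\dots+S_n$. This sum is independent of $R_l$ and of those delays. The decision to make a call is independent of its own delay. By Wald's identities, the number of such calls has $L^2$ norm at most $2\|R_l\|_2\,a_{n-l}$, where $a_k=\PR(D>\Sigma_{k-1})^{1/2}$.

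By \eqref{eq:chernoff} and the moment assumption, $\sum_ka_k<\infty$. The inequalities of Minkowski and Young give $\sum_{n<N}\EX O_n^2\le C\sum_{l<N}\EX R_l^2$. Moreover,
\[
\sum_{n\le N}T_n\le\int_0^{d_N}Q(t)\,dt\le\sum_{l<N}S_{l+1}(P_l+R_l).
\]
Since $S_{l+1}$ is independent of $P_l$ and has finite variance, we get $\limsup_NN^{-1}\sum_{n\le N}\EX T_n\le b+C(1+A)$.

Wald's identity gives $\EX N(t)\ge t-\EX I(t)-1$. Apply $f(\kappa T_n)\ge1-\kappa T_n$ for $n\le(1+\epsilon)t$, and note that only $o(t)$ later qubits depart by $t$ in expectation. Letting $\epsilon\downarrow0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Put $z=\min(i,U)$. For bounded $i$ the claim is immediate, since $u_{i+1}$ is then bounded. So assume $z$ is large. Write $\tau_l=\tau(\gamma v_l)$, $\ell_l=\ell(\gamma v_l)$, $Z_l=S_l+\dots+S_i$, and
\[
w_l=u_{l+1}-u_l\le s(\ell_l+\log z).
\]
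Split the expectation according to the set $\mathcal I=\{l\le i:Z_l\le H\tau_l\}$.

For $l\notin\mathcal I$, \eqref{eq:quantile} gives $m_lF_D(Z_l)/2\ge\frac38e^{(\gamma'-\gamma)v_l}$. If $v_l\ge\sqrt{\log z}$, this is at least $w_l$, because $w_l\le C(1+v_l+v_l^2)$. Since $V\ge(\beta-1)\log U$, the other indices have $u_l<2\sqrt{\log z}$, and their $w_l$ sum to $O(\sqrt{\log z})$. The indices outside $\mathcal I$ therefore contribute a factor at most
\[
\exp\Bigl(-\sum_{l\notin\mathcal I}w_l+O(\sqrt{\log z})\Bigr).
\]

We next bound the probability of a given set $\mathcal I$. Let $s'=(1-\delta/4)s$. By (A1), $F_S(x)\le Cx^{s'}$ and $\EX e^{-xS}\le Cx^{-s'}$ for all $x>0$. Let $l_1<\dots<l_k$ be the elements of $\mathcal I$ with $\ell_l\le\log^2z$. We have $S_{l_r}+\dots+S_{l_k}\le H\tau_{l_r}$ for each $r$, where the sum runs over these elements. Summation by parts and $1-x\le\log(1/x)$ give
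\[
\sum_{r=1}^k\frac{S_{l_r}}{\tau_{l_r}}\le H\Bigl[1+\sum_{r=2}^k\Bigl(1-\frac{\tau_{l_r}}{\tau_{l_{r-1}}}\Bigr)\Bigr]\le H(1+\log^2z)=:A .
\]
By the exponential Markov inequality with parameter $z/A$, this event has probability at most $e^z\prod_rC(A\tau_{l_r}/z)^{s'}$. Each remaining $l\in\mathcal I$ has $\ell_l>\log^2z$ and $S_l\le H\tau_l$, which contributes an independent factor $C\tau_l^{s'}$. For large $z$, the factor of each index, of either kind, is at most $e^{-(1-\delta/2)w_l}$.

Summing over the $2^i$ sets $\mathcal I$ gives $\pi_i\le C^ie^{-(1-\delta/2)u_{i+1}}$. Since $u_{i+1}\ge ci\log z$, the lemma follows.
\end{proof}

For $K=\infty$, Theorem~\ref{thm:main} determines $L^*$ within a factor $2+o(1)$, however irregular $F_D$ is. Indeed, let $\gamma_+\le2\gamma_-$, and denote the two sequences by $u^\pm_i$. Induction gives $\gamma_-u^-_{2i-1}\ge\gamma_+u_i^+$, so $b_{\gamma_-}\le2b_{\gamma_+}$. Section IV shows that the gap disappears for standard distributions.

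\subsection{Optimality of the no-lag policy}
To first order, the no-lag policy gains nothing from short delays.

\begin{theorem}\label{thm:nolag}
Assume (A1) and $U\le K\le\infty$. As $\kappa\to0$,
\[
L_{\rm NL}\sim\frac{\kappa U}{s\log U}.
\]
\end{theorem}
The proof is in Appendix~A. Comparing the two theorems gives an exact criterion.

\begin{corollary}\label{cor:iff}
Assume (A1), (A2) and $K=\infty$. Then $L_{\rm NL}/L^*\to1$ as $\kappa\to0$ if and only if, for every $c>0$, $F_D(t)\le\exp(-t^{-c})$ for all small $t$.
\end{corollary}
\begin{proof}
The condition is equivalent to $\ell(v)=o(\log v)$. If it holds, \eqref{eq:rec} gives $u_i\sim si\log i$ for every $\gamma$, and hence $b_\gamma\sim U/(s\log U)$.

Otherwise, for some $c>0$, $\ell(v)\ge c\log v$ along a sequence $v\to\infty$. Take $U=v^2$ and $\gamma=1/2$. After $O(v)$ steps $u_i\ge4v$, and every later increment is at least $s(\log i+\frac c2\log U)$. Along this sequence,
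\[
b_{1/2}\le\frac{(1+o(1))U}{s(1+c/2)\log U},
\]
so $\limsup L_{\rm NL}/L^*\ge1+c/2$.
\end{proof}

\subsection{Optimal loss for service times bounded away from zero}
Let $S_{\min}$ and $D_{\min}$ be the essential infima of $S$ and $D$. When $S_{\min}>0$, the reserve drains at a bounded speed, and the transmitter has time to see whether one batch has failed before ordering the next. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most $1$.

\begin{theorem}\label{thm:star}
Let $K=\infty$ and $S_{\min}>0$. Suppose $\PR(D>t)\ge\exp(-t^{p})$ for some $p>0$ and all large $t$. As $\kappa\to0$,
\[
L^*=\Bigl(\frac{D_{\min}}{S_{\min}}+o(1)\Bigr)\kappa\log^*(1/\kappa).
\]
\end{theorem}
The proof is in Appendix~B. The tail condition is used only for the lower bound.

\section{Results for Standard Distributions}
\subsection{Unlimited buffer}
\begin{corollary}\label{cor:table}
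Assume (A1) and $K=\infty$. As $\kappa\to0$, $L^*/\kappa$ is asymptotic to the entry in Table~\ref{tab}.
\end{corollary}

\begin{table}[h]
\caption{Optimal loss when $F_S(t)=t^{s+o(1)}$, with $U=\log(1/\kappa)$}
\label{tab}
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Delay near $t=0$} & \textbf{Examples} & $L^*/\kappa$\\ \hline
$F_D(t)=t^{a+o(1)}$, $a>0$ & exponential, gamma, uniform on $[0,d]$ & $\dfrac{\log U}{\log(1+s/(2a))}$\\ \hline
$\log F_D(t)\sim-\log^2t/(2w^2)$, $w>0$ & lognormal & $\dfrac{2\sqrt U}{sw}$\\ \hline
$\log F_D(t)=-t^{-a+o(1)}$, $a>0$ & inverse Gaussian & $\dfrac{a}{a+1}\cdot\dfrac{U}{s\log U}$\\ \hline
$D_{\min}>0$ & constant, shifted exponential & $\dfrac{U}{s\log U}$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Assumption (A2) holds in each row. In the first three rows, $\ell(v)$ is asymptotic to $v/a$, $w\sqrt{2v}$ and $(\log v)/a$, respectively. In the last it is bounded. In every row $\log i=O(\log u_i)$. The recursion therefore gives, in the same order,
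\[
\frac{u_{i+1}}{u_i}\to1+\frac{\gamma s}{2a},\qquad
\sqrt{u_{i+1}}-\sqrt{u_i}\to\frac{sw\sqrt\gamma}2,\qquad
u_i\sim s\Bigl(1+\frac1a\Bigr)i\log i,\qquad u_i\sim si\log i .
\]
Solve for $b_\gamma$ and let $\gamma\to1$ in Theorem~\ref{thm:main}.
\end{proof}

For exponential service and exponential delay of any fixed mean, this gives
\[
L^*\sim\frac{\kappa\log\log(1/\kappa)}{\log(3/2)},\qquad
L_{\rm NL}\sim\frac{\kappa\log(1/\kappa)}{\log\log(1/\kappa)} .
\]
With a positive constant delay, however small, no policy improves on the second expression to first order. In this limit, a slow random source is better than a fast deterministic one.

\subsection{Finite buffer}
\begin{corollary}\label{cor:buffer}
Assume (A1), $F_D(t)=t^{a+o(1)}$ with $a>0$, and $U^\beta\le K\le1/\kappa$ for a fixed $\beta>1$. As $\kappa\to0$,
\[
\frac{L^*}{\kappa}\sim\frac{\log\log K}{\log(1+s/(2a))}+\frac{aU}{s\,[\log K+(a-1)\log U]} .
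\]
\end{corollary}
\begin{proof}
As in Corollary~\ref{cor:table}, $u_i$ first exceeds $2V$ after $(1+o(1))\log\log K/\log(1+\gamma s/(2a))$ steps, and is then $O(V)$. Later increments equal $s[(1+o(1))\gamma V/a+\log i]$.

If $V\le\log^2U$, there are $U^{1-o(1)}$ further steps, and the average of $\log i$ over them is asymptotic to $\log U$. If $V>\log^2U$, both $\log i$ and $\log U$ are $o(V)$. In either case, $b_\gamma$ is the first count plus $(1+o(1))U/(s[\gamma V/a+\log U])+O(1)$. Let $\gamma\to1$.
\end{proof}

A buffer of size $U^\beta$ thus already improves on the no-lag loss by the factor $1+(\beta-1)/a$. Within the range of the corollary, the doubly logarithmic order is reached exactly when $\log K$ is at least of order $U/\log U$.

\section{Conclusion}
We have determined the first-order cost of weak decoherence for a transmitter with a large buffer, for broad classes of service and delay distributions. The cost is governed by the two distributions near their minimum values. Policies that escalate the number of calls as the reserve falls attain it. Under (A1) and (A2) with an unlimited buffer, the no-lag policy attains it only when short delays are extraordinarily rare.

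The functions $\log\log$ and $\log^*$ grow slowly, so lower-order terms will matter at practical coherence times. Those terms remain to be found. So do the corresponding laws when calls can be withdrawn or qubits discarded at a price.

\appendices
\section{Proof of Theorem~\ref{thm:nolag}}
Fix a small $\delta>0$. Under the no-lag policy, let $O_n$ be as in the proof of Lemma~\ref{lem:cost}. The probability that an initial call is outstanding at $d_n$ tends to zero as $n\to\infty$. The number of other outstanding calls is stochastically at most
\[
X=\sum_{j\ge1}\mathbf 1\{D_j>\Sigma_j\},
\]
where $\Sigma_j$ are the partial sums of a service sequence independent of the $D_j$. Note that $\EX X<\infty$.

\emph{Upper bound.} Take $k=\lceil(1+4\delta)U/(s\log U)\rceil$ and $h=k^\delta$. Let $X_1$ be the number of $j$ with $\Sigma_j\le h$, and let $X_2$ be the contribution of the other indices to $X$. The exponential Markov inequality with parameter $k/h$ and (A1) give
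\[
\PR(X_1\ge x)\le e^k\bigl(C(h/k)^{(1-\delta)s}\bigr)^x .
\]
Let $\nu_l$ be the number of $\Sigma_j$ in $(h+l,h+l+1]$. Given $X_1$, the $\nu_l$ have a uniformly bounded exponential moment. All moments of $D$ are finite, so $k^s\sum_{l\ge0}\PR(D>h+l)\to0$. Jensen's inequality then gives
\[
\EX\bigl[k^{sX_2}\mid X_1\bigr]\le\EX\Bigl[\exp\Bigl(k^s\sum_l\PR(D>h+l)\nu_l\Bigr)\Bigm|X_1\Bigr]\le2 .
\]
Summing over the value of $X_1$, we get
\[
\PR(X\ge k-1)\le C^kk^{-(1-\delta)^2s(k-1)}\le\kappa .
\]
An idle period after $d_n$ requires $O_n=k-1$ and has conditional mean at most $\EX D$. Lemma~\ref{lem:cost} with $b=k$ and $A=1$ gives $L\le\kappa(k+C)$.

\emph{Lower bound.} We may assume $L\le\kappa U$ and apply Lemma~\ref{lem:budget}. Put $k_1=(1-\delta)U/(s\log U)$. Suppose the window satisfies $k\ge k_1$. Since $Q_n\ge k-O_{n-1}-1$, we have $\mu[\min(Q_n,M)]\ge(1-o(1))k_1$. Hence $L\ge(1-\delta-o(1))\kappa k_1$.

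Suppose instead that $k<k_1$. Fix $x\in(0,1)$ with $\PR(D>x)\ge1/2$. At departure $n$, require the next $k$ service times to be at most $x/(2k)$, and the calls made at departures $n,\dots,n+k-1$ to have delays above $x$. This has conditional probability at least
\[
\bigl(F_S(x/(2k))/2\bigr)^k\ge e^{-(1-\delta/2)U}.
\]
On this event only the $k-1$ previously called qubits can be served in $[d_n,d_n+x]$, so the server idles there for at least $x/2$. Each instant is counted for at most $k$ values of $n$. The idle fraction is therefore at least $ce^{-(1-\delta/2)U}/k$, which contradicts Lemma~\ref{lem:budget}(a). Letting $\delta\downarrow0$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:star}}
Fix a small $\delta>0$.

\emph{Upper bound.} Put $d=D_{\min}+\delta$ and $a=F_D(d)/2>0$. Let $m_{i+1}=\lceil e^{am_i/8}\rceil$. Choose the constant $m_1$ so large that, for all $i$,
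\[
m_{i+1}\ge2m_i,\qquad am_i/2\ge id/S_{\min},\qquad am_{i+1}/16\ge e^{am_i/16}.
\]
Then $m_r\ge1/\kappa$ for some $r=\log^*(1/\kappa)+O(1)$. Set $b=\lceil rd/S_{\min}\rceil+1$.

A run starts at time zero and whenever $Q$ falls to $b-1$. It ends when $Q\ge b$. If a run starts at $\theta$ and is still going at $\theta+(i-1)d$, the policy makes $m_i$ calls at that time.

Consider a run other than the first. If it is still going at $\theta+id$, at most $id/S_{\min}$ qubits have arrived since $\theta$. The $i$th batch alone supplies a binomial number of arrivals by then, with parameters $m_i$ and $F_D(d)$. The probability of this event is therefore at most
\[
e^{id/S_{\min}-am_i}\le e^{-am_i/2}\le16\,m_{i+1}^{-4}.
\]
The total number of calls in a run is at most twice its last batch, so its second moment is at most $C$. The server is busy during the first $rd$ time units of the run. The expected idle time in the run is thus at most $16d\sum_{i\ge r}m_{i+1}^{-4}\le C\kappa$.

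For the first run the probability bounds acquire a factor $e^b$, so its total contribution is finite. Every other run starts at a departure. Lemma~\ref{lem:cost} gives $L\le\kappa(b+C)$, and we let $\delta\downarrow0$.

\emph{Lower bound.} Assume $D_{\min}>0$. Put
\[
r=\lfloor(1-\delta)\log^*(1/\kappa)\rfloor,\qquad h=rD_{\min},\qquad j=\Bigl\lfloor\frac{h-1}{S_{\min}+\delta}\Bigr\rfloor .
\]
We may assume $L\le\kappa j$ and apply Lemma~\ref{lem:budget} with $B=j$. By part (a), it suffices to prove $\mu(Q_n\le j)<\delta$. Suppose this fails.

We first control the calls made before $\sigma_n$. With probability tending to one as $t\to\infty$, at least $2t$ of the first $\lceil3t\rceil$ delays are at most $H$, and $J(t)\le3t/2$. Service starts are at least $S_{\min}$ apart. So only $o(t)$ starts with $Q_n\le j$ follow call number $\lceil3t\rceil$ in expectation, and we may ignore them.

A call with delay $D$ is outstanding at no more than $1+D/S_{\min}$ starts. Among the remaining starts, those with more than $h$ earlier calls outstanding have measure at most $C/h$. Those with an outstanding call older than $h$ have measure at most $C\,\EX[(1+D)\mathbf 1\{D>h\}]$. Discard both sets. Measure at least $\delta/2$ remains.

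Given the observed past, the outstanding delays are independent, each conditioned to exceed its age. With conditional probability at least $\PR(D>2h)^h$, none of these calls arrives by $\sigma_n+h$. Independently, $S_n,\dots,S_{n+j-1}$ are all at most $S_{\min}+\delta$ with probability at least $c^j$. Imposing both requirements leaves measure $p_1\ge1/x_1$, where $x_1=\exp(h^C)$ and $C$ is large.

Divide $[\sigma_n,\sigma_n+h)$ into $r$ half-open rounds of length $D_{\min}$. Let $p_{i+1}$ be the measure left after also requiring that all calls in rounds $1,\dots,i$ have delays above $h$. No call arrives within its own round, so the number of calls in a round does not depend on their delays.

Suppose $p_i\ge1/x_i$ with $x_1\le x_i\le U$, and put $m=\lceil h^3x_i\rceil$. By Lemma~\ref{lem:budget}(b), more than $m$ calls occur in round $i$ on a set of measure at most $1/(2x_i)$. Hence
\[
p_{i+1}\ge\frac{\PR(D>h)^m}{2x_i}\ge\frac1{x_{i+1}},\qquad\text{where }x_{i+1}=\exp(x_i^2).
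\]
Since $3x_{i+1}^2\le\exp(3x_i^2)$, we have $\log^*x_{r+1}\le r+\log^*x_1+O(1)=(1+o(1))r$. Thus $x_{r+1}\le U$ for small $\kappa$. The induction is valid throughout, and $p_{r+1}\ge1/U$.

On the final event nothing arrives in $(\sigma_n,\sigma_n+h]$, and the qubits present need at most $h-1$ units of service. So the server idles for at least one time unit in this interval. Each instant lies in at most $1+h/S_{\min}$ such intervals. The idle fraction is therefore at least $c/(hU)$, which contradicts Lemma~\ref{lem:budget}(a). Letting $\delta\downarrow0$ completes the proof. \hfill$\square$

\end{document}
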